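\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\uin}{u^{\mathrm{in}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\low}{\underline{\omega}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}

\title{Limits of Counterfactual Operator Relevance:\\
Aliasing, Pruning, and a Sharp H\"older Threshold}
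\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a small deletion score certifies in partial differential equation (PDE) discovery. In Katende's counterfactual framework, a term is irrelevant at tolerance $\eps$ if deleting it moves the trajectory by less than $\eps$. We ask two questions. How large can the score of that term be in another model with the same trajectory and the same coefficient for the term? How far can the trajectory move when all irrelevant terms are deleted together? Consider advection--diffusion libraries with incompressible $C^a$ velocities and a $C^s$ trajectory, in dimension at least three. Both worst cases equal $\eps^{1-1/(a+s)+o(1)}$ if $a+s>1$. They tend to zero more slowly than every power if $a+s=1$, and they do not tend to zero if $a+s<1$. The examples are smooth, linear, and noiseless. An aliasing theorem shows that an operator which vanishes on the data can decide the relevance of an exactly identified term. A universality theorem realizes every pattern of harmful and harmless joint deletions with an orthogonal design. The construction also shows that $a+s=1$ is the exact threshold for weak--strong uniqueness in incompressible transport, when the strong solution is H\"older continuous uniformly in time.
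\end{abstract}

\noindent\textbf{Keywords:} PDE discovery $\cdot$ counterfactual operator relevance $\cdot$ identifiability $\cdot$ lower bounds $\cdot$ weak--strong uniqueness

\section{Introduction}

Data-driven PDE discovery chooses the terms of an evolution equation from a library, usually by sparse regression~\cite{BPK,RBPK}. Katende~\cite{Kat} proposed to follow the regression with a counterfactual test. A selected term is deleted, the equation is solved again, and the $L^2$ distance $\delta_j$ between the two trajectories is compared with a tolerance $\eps$. That paper proves that screening and thresholding recover $\{j:\delta_j\ge\eps\}$ under recall and margin conditions. It certifies each decision outside a band set by the surrogate error. It also shows that operators which vanish on the data have unidentifiable coefficients, and recommends removing or grouping them.

These guarantees concern one deletion from one fitted model. Two strengthenings would make a verdict of irrelevance more useful. First, the verdict should be a property of the data. If a second model produces the same trajectory and gives the term the same coefficient, then the term should be nearly irrelevant in that model too. Second, the equation left after all irrelevant terms are pruned should still reproduce the trajectory.

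We determine how far both statements hold when the candidate terms are advections by given incompressible fields. This class is modelled on the wind-advection term in the atmospheric library of~\cite{Kat}. Suppose that the fields are bounded in $C^a$ and the observed trajectory is bounded in $C^s$. Let $\mathsf A(\eps)$ be the largest score of an $\eps$-irrelevant term in a second model as above, and let $\mathsf P(\eps)$ be the largest error of a pruned equation. Our main result, Theorem~\ref{thm:main}, states that in dimension $d\ge3$,
\[
\mathsf A(\eps),\ \mathsf P(\eps)\quad
\begin{cases}
\text{equal }\eps^{1-\frac1{a+s}+o(1)} & \text{if }a+s>1,\\[2pt]
\text{tend to $0$ more slowly than every power} & \text{if }a+s=1,\\[2pt]
\text{stay above a positive constant} & \text{if }a+s<1.
\end{cases}
\]
The exponent never exceeds $1/2$. The classical exponents $a=s=1/3$ of scalar turbulence lie in the last regime.

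The upper bounds come from one extrapolation theorem. It needs no condition on the regression design and no uniform regularity of the counterfactual trajectories.

The lower bounds come from one construction, a nested sequence of commutators of shear flows. We use it first to show that an operator which vanishes on the data can switch an exactly identified term between irrelevant and relevant. This gives the narrowest abstention band available to a test based on the trajectory. We then realize an arbitrary family of harmful joint deletions, with an orthogonal and noiseless design. Finally, we let the number of scales tend to infinity and obtain the sharp weak--strong uniqueness threshold for the transport equation.

Mollification and commutator estimates are standard and serve here as tools. The main new ingredient is the construction, which amplifies a fine-scale effect to order one while the factual trajectory stays almost $C^{1-a}$ at all times.

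\subsection{Related Work}

Identifiability of a PDE from its solution is studied in~\cite{HZZ,HSK}. Those results concern the equation and its coefficients. In our aliasing example the tested coefficient is identified exactly, and what is undetermined is its deletion score. Thresholds on per-term scores are also used for pruning in symbolic regression~\cite{Sav}. It is well known that single interventions can miss redundant causes, both in causal inference~\cite{HP} and in neural-network ablation~\cite{Mue}. We quantify this failure for deletion scores and find the regularity at which it becomes total.

The commutator method goes back to~\cite{DL,CET}. A condition of the form $a+s>1$ appears in the commutator estimates of~\cite{FGP}, and we regard weak--strong uniqueness in that range as standard. For non-uniqueness, time reversal of a finite-time cascade gives two dissipative solutions~\cite{DEIJ}, without H\"older bounds at the singular time. Constructions with H\"older control of the scalar address anomalous dissipation and the Obukhov--Corrsin range $s<(1-a)/2$. The control is integrated in time in~\cite{CCS,EL}, and uniform in time for $a<1/3$ in~\cite{BSW}. The results of~\cite{CK,LLT} optimize the continuity of the velocity instead. We know of no earlier example with two dissipative solutions, one of which lies in $L^\infty_tC^s_x$ with $s>(1-a)/2$. Theorem~\ref{thm:ws} reaches every $s<1-a$, which is optimal.

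Our construction borrows several ideas. Alternating shears with nearly piecewise constant profiles are used in~\cite{CCS}, and exact commutation relations between shears at different scales in~\cite{HT}. Nested commutators encode logical conditions in Barrington's theorem~\cite{Bar}. Repeating a weak probe, so that it accumulates in only one of two scenarios, is the principle of interaction-free measurement~\cite{Kwi}. No theorem from these works is needed below.

\section{Advective Libraries and Worst-Case Responses}

Let $d\ge2$, $\T^d=\mathbb R^d/\mathbb Z^d$, $0<a,s\le1$, and
\[
r=a+s.
\]
We write $\|\cdot\|$ for the norm of $L^2(\T^d\times(0,1))$, and $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\T^d)$. The H\"older norm is $\|g\|_{C^s}=\|g\|_\infty+[g]_s$, with $[g]_1=\Lip g$. For time-dependent functions, $|g|_s=\sup_t\|g(t)\|_{C^s}$. For $0<\lambda\le1$, interpolation gives
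\begin{equation}\label{eq:interp}
\|g\|_\infty\le X\lambda,\quad \Lip g\le X
\qquad\Longrightarrow\qquad
\|g\|_{C^s}\le3X\lambda^{1-s}.
\end{equation}

\begin{defn}[Experiment]
An experiment consists of a diffusivity $\kappa\ge0$, a smooth datum $\uin$, and smooth divergence-free fields $b_0,\dots,b_m$ on $\T^d\times[0,1]$ with $|b_j|_a\le1$. For $\alpha\in[0,1]^m$, let $u_\alpha$ solve
\begin{equation}\label{eq:model}
\partial_tu_\alpha+v_\alpha\cdot\nabla u_\alpha=\kappa\Delta u_\alpha,
\qquad
v_\alpha=b_0+\sum_{j=1}^m\alpha_jb_j,
\qquad u_\alpha(0)=\uin.
\end{equation}
We call $\alpha$ \emph{regular} if $|u_\alpha|_s\le1$.
\end{defn}

In the notation of~\cite{Kat}, the fixed part of the equation is $\mathcal F(u)=\partial_tu+b_0\cdot\nabla u-\kappa\Delta u$, and the candidates are $\cT_j[u]=-b_j\cdot\nabla u$. Every intervened equation is an $L^2$ contraction. Its solution is smooth and depends smoothly on $\alpha$.

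For $J\subseteq[m]$, let $\alpha\setminus J$ be $\alpha$ with the entries in $J$ set to zero. The deletion scores are
\[
\delta_J(\alpha)=\|u_\alpha-u_{\alpha\setminus J}\|,
\qquad \delta_j=\delta_{\{j\}}.
\]

\begin{defn}[Aliasing and pruning moduli]
With suprema over all experiments, coefficient vectors, and indices, set
\begin{align*}
\mathsf A(\eps)&=\sup\{\delta_j(\alpha'):\ \alpha\text{ regular},\ u_{\alpha'}=u_\alpha,\ \alpha'_j=\alpha_j,\ \delta_j(\alpha)\le\eps\},\\
\mathsf P(\eps)&=\sup\{\delta_J(\alpha):\ \alpha\text{ regular},\ \delta_j(\alpha)\le\eps\text{ for all }j\in J\}.
\end{align*}
\end{defn}

Both moduli are at most $2$, since $\|u_\beta\|\le\|\uin\|_2\le1$ for every $\beta$. Constants $c,C>0$ may change from line to line. They depend on $a,s,d,m$, and in Section~\ref{sec:amp} on the trigger length $w$ defined there. The same holds for the threshold implicit in ``small $\eps$''.

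\section{Upper Bounds by Extrapolation}\label{sec:upper}

The equation is affine in $\alpha$. An affine combination of nearby trajectories therefore solves the corresponding equation, up to the divergence of a small field. We turn this into an $L^2$ estimate by mollifying.

\subsection{Commutator estimates}

Fix an even, smooth probability density $\varphi$ supported in the unit ball. For $0<\ell\le1$, let $\cM_\ell$ be spatial convolution with $\varphi_\ell=\ell^{-d}\varphi(\cdot/\ell)$. For a divergence-free field $v$, put
\[
\cC_\ell g=v\cdot\nabla\cM_\ell g-\cM_\ell\dv(vg).
\]
Let $\overline{\cM}_n$ and $\overline{\cC}_n$ be the averages of $\cM_\ell$ and $\cC_\ell$ over $\ell=2^{-n-1},\dots,2^{-2n}$.

\begin{lemma}[Single-scale and averaged commutators]\label{lem:comm}
We have
\[
\|\cC_\ell g\|_2\le C\ell^{a-1}[v]_a\|g\|_2,
\qquad
\|\cC_\ell g\|_\infty\le C\ell^{a+s-1}[v]_a[g]_s.
\]
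If $a+s=1$, then also $\|\overline{\cC}_ng\|_2\le Cn^{-1/2}[v]_a[g]_s$.
\end{lemma}

\begin{proof}
We may assume $[v]_a\le1$. Since $\dv v=0$,
\begin{align}
\cC_\ell g(x)&=\int\nabla\varphi_\ell(y)\cdot\big(v(x)-v(x-y)\big)\,g(x-y)\,dy\notag\\
&=\int\nabla\varphi_\ell(y)\cdot\big(v(x)-v(x-y)\big)\big(g(x-y)-g(x)\big)\,dy.\label{eq:comm}
\end{align}
These two formulas give the first two bounds.

Now let $a+s=1$ and $[g]_s\le1$, so that $\|\cC_\ell g\|_\infty\le C$ for all $\ell$. Take $\ell\le\ell'$ and $L=\sqrt{\ell\ell'}$. Write $g=\cM_Lg+g'$, where $\Lip\cM_Lg\le CL^{s-1}$ and $\|g'\|_\infty\le L^s$. By \eqref{eq:comm}, $\|\cC_\ell\cM_Lg\|_\infty\le C\ell^aL^{s-1}$. Moreover, $\cC_\ell g'$ is the divergence of $v\cM_\ell g'-\cM_\ell(vg')$, a field bounded by $\ell^aL^s$. Hence
\[
\|\cM_L\cC_\ell g\|_\infty\le C\ell^aL^{s-1}=C(\ell/L)^a.
\]
Moving $x$ by at most $L$ changes the two brackets in \eqref{eq:comm} by at most $2L^a$ and $2L^s$. Hence
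\[
\|\cC_{\ell'}g-\cM_L\cC_{\ell'}g\|_\infty\le C(L/\ell')^a+C(L/\ell')^s.
\]
Since $\cM_L$ is self-adjoint, the last two estimates imply
\[
|\langle\cC_\ell g,\cC_{\ell'}g\rangle|\le C(\ell/\ell')^{\min(a,s)/2}.
\]
Summing over pairs of dyadic scales gives $\|\overline{\cC}_ng\|_2^2\le C/n$.
\end{proof}

\subsection{Extrapolation in the coefficients}

For $r\ge1$, define
\[
\omega(\eta)=\eta^{1-1/r}\quad\text{if }r>1,
\qquad
\omega(\eta)=\big(\log(1/\eta)\big)^{-1/2}\quad\text{if }r=1.
\]

\begin{thm}[Extrapolation]\label{thm:extra}
Let $r\ge1$, let $\alpha$ be regular, and let $\beta,\beta^1,\dots,\beta^q\in[0,1]^m$ satisfy
\[
\beta-\alpha=\sum_i(\beta^i-\alpha),
\qquad
\sum_i\|u_{\beta^i}-u_\alpha\|\le\eta,
\qquad 0<\eta\le\tfrac1{16}.
\]
Then $\|u_\beta-u_\alpha\|\le C\omega(\eta)$, uniformly in $\kappa\ge0$.
\end{thm}

\begin{proof}
Put $\cL=\partial_t+v_\beta\cdot\nabla-\kappa\Delta$ and $e_i=u_{\beta^i}-u_\alpha$. Then
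\[
\cL u_\alpha=(v_\beta-v_\alpha)\cdot\nabla u_\alpha,
\qquad
\cL e_i=(v_\beta-v_{\beta^i})\cdot\nabla e_i-(v_{\beta^i}-v_\alpha)\cdot\nabla u_\alpha.
\]
When these are added, the terms containing $\nabla u_\alpha$ cancel. Thus $\tilde u=u_\alpha+\sum_ie_i$ satisfies
\begin{equation}\label{eq:tilde}
\cL\tilde u=\dv Q,
\qquad Q=\sum_i(v_\beta-v_{\beta^i})e_i,
\qquad \|Q\|\le C\eta,
\qquad \tilde u(0)=\uin.
\end{equation}
Taking $v=v_\beta(t)$ in the commutator, we obtain
\[
\cL(\cM_\ell\tilde u-u_\beta)=\cM_\ell\dv Q+\cC_\ell u_\alpha+\sum_i\cC_\ell e_i.
\]
Every smooth $g$ obeys the energy inequality
\begin{equation}\label{eq:energy}
\|g(t)\|_2\le\|g(0)\|_2+\int_0^t\|\cL g\|_2\,dt'.
\end{equation}
Also $\|\cM_\ell\uin-\uin\|_2\le\ell^s$ and $\|\cM_\ell\tilde u-u_\alpha\|\le\ell^s+\eta$. Lemma~\ref{lem:comm} now gives
\[
\|u_\beta-u_\alpha\|\le C\big(\ell^s+\ell^{r-1}+\eta/\ell\big).
\]
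If $r>1$, take $\ell=\eta^{1/r}$ and use $s\ge r-1$.

If $r=1$, repeat the argument with $\overline{\cM}_n$ and $\overline{\cC}_n$. The bound becomes $C(2^{-ns}+n^{-1/2}+4^n\eta)$. Take $n=\lfloor\frac14\log_2(1/\eta)\rfloor$.
\end{proof}

\begin{cor}[Upper bounds]\label{cor:upper}
If $r\ge1$, then $\mathsf A(\eps),\mathsf P(\eps)\le C\omega(\eps)$ for small $\eps$. The bound on $\mathsf A$ persists if $u_{\alpha'}=u_\alpha$ is relaxed to $\|u_{\alpha'}-u_\alpha\|\le\eps$.
\end{cor}

\begin{proof}
For $\mathsf P$, take $\beta=\alpha\setminus J$, $\beta^j=\alpha\setminus\{j\}$ for $j\in J$, and $\eta=m\eps$. For $\mathsf A$, take $\beta=\alpha'\setminus\{j\}$, $\beta^1=\alpha'$, $\beta^2=\alpha\setminus\{j\}$, and $\eta=2\eps$. The required identity holds because $\alpha_j'=\alpha_j$. Finally, $\delta_j(\alpha')\le\eps+\|u_\beta-u_\alpha\|$.
\end{proof}

\section{A Multiscale Amplifier}\label{sec:amp}

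In this section $\kappa=0$ and $a<1$. At the finest scale, the candidate terms form a switch that either has no net effect or displaces the fluid by half a wavelength of a coarser shear. That shear is applied and then undone. If the displacement occurs in between, the undoing reinforces the shear, and repetition accumulates half a wavelength at the next coarser scale. Otherwise nothing accumulates, and the trajectory never carries more than one shear per scale.

\subsection{Moves, words, and triggers}

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le2$ and $\int\chi=1$. A \emph{move} has an owner $j\in\{0,\dots,m\}$, a duration $T$, and a smooth displacement field $D$. The field $D$ points along one coordinate axis and does not depend on that coordinate. To execute the move from time $t_0$, we set
\[
b_j(x,t)=T^{-1}\chi\big((t-t_0)/T\big)D(x),
\qquad t_0\le t\le t_0+T,
\]
and set the other fields to zero. With $\alpha_0=1$, the flow of $v_\alpha$ during the move is $x\mapsto x+\sigma\alpha_jD(x)$, where $\sigma$ rises from $0$ to $1$.

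A \emph{word} is a finite list of moves, executed from left to right. Its reverse $W^-$ has the opposite order and the opposite displacements. For every $\alpha$, the net map of $W^-$ is the inverse of the net map of $W$. If that map is the identity, then $W^-$ passes through the same intermediate maps as $W$, in reverse order.

Let $y,z$ be two distinct coordinates, with unit vectors $\nu_y,\nu_z$. Let $1/\ell\in\mathbb N$ and $h>0$, and let $f$ be smooth with $f(\zeta+\frac12)=-f(\zeta)$. We use two kinds of moves with owner $j$ and duration $\ell$:
\[
\Sh_j(c):\ D=c\,h\,f(z/\ell)\,\nu_y\quad(|c|\le1),
\qquad
\Tr_j(\pm):\ D=\pm\tfrac{\ell}{2}\,\nu_z.
\]

\begin{defn}[Trigger]
A trigger is a list of $w$ symbols $\Sh_j(c)$, $\Tr_j(\pm)$ in which the translations of each owner sum to zero. Its net map has the form
\[
x\mapsto x+h\,g_\alpha(z/\ell)\,\nu_y.
\]
We call $\alpha$ \emph{silent} if $g_\alpha=0$ for every admissible $f$, and \emph{active} if $g_\alpha=f$ for every admissible $f$. We pad triggers with $\Sh_0(0)$ so that $w$ is a power of two.
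\end{defn}

The intermediate map $B$ of a trigger at a given time has inverse
\begin{equation}\label{eq:B}
B^{-1}(x)=x-\ell\tau\,\nu_z-h\sum_{i=1}^wc_i\,f(z/\ell-\tau+\tau_i)\,\nu_y.
\end{equation}
Here $\ell\tau$ is the translation so far, $\ell\tau_i$ is the translation before move $i$, and $c_i$ is the amount of shear that move $i$ has applied so far. These numbers are affine in $\alpha$. They and their partial derivatives in $\alpha$ are bounded by $w$.

\subsection{The nested construction}

Fix a trigger and a large integer $k$. For $n\ge0$, put
\[
\lambda_n=2^{-(n+k)^2},\qquad p_n=(n+k)^2.
\]
Let $V_n$ be the largest integer power of two not exceeding $\lambda_n^a/(6wp_n)$. For $n\ge1$, put
\[
h_n=\lambda_n\frac{V_n}{V_{n+1}},
\qquad K_n=\frac{\lambda_{n-1}}{4h_n},
\qquad T_n=\frac{\lambda_{n-1}}{V_n}.
\]
These three numbers are powers of two. We have $\lambda_{n-1}/\lambda_n=4^{n+k}/2$ and
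\begin{equation}\label{eq:ratios}
1\le\frac{V_n}{V_{n+1}}\le8\cdot4^{a(n+k)},
\qquad
K_n\ge\frac{4^{(1-a)(n+k)}}{64},
\qquad
T_1\le12wp_1\,2^{a(k+1)^2-k^2}.
\end{equation}
Choose $k\ge64$, depending only on $a$ and $w$, so that all $K_n\ge1$ and $T_1\le1/4$. Then $K_n$ and $h_n/\lambda_n$ are positive integers.

Let $f_n$ be the $1$-periodic square wave with values $\pm1$, convolved with $\chi$ rescaled to a probability density on $(0,4/p_n)$. Then
\[
f_n(\zeta+\tfrac12)=-f_n(\zeta),\qquad |f_n|\le1,\qquad |f_n'|\le p_n,
\]
and $|f_n|=1$ outside a subset of $[0,1]$ of measure at most $8/p_n$.

Fix a depth $N\ge2$. For $0\le n<N$, let $\xi_n=x_1$ if $n$ is even and $\xi_n=x_2$ if $n$ is odd. Let $\xi_N=x_3$ if $d\ge3$. If $d=2$, define $\xi_N$ by the parity rule. Write $\nu_n$ for the unit vector of $\xi_n$, so that $\nu_n\perp\nu_{n-1}$. Define the \emph{labels}
\[
\psi_n(x)=f_n(\xi_n/\lambda_n),\qquad 1\le n\le N.
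\]

At the finest level, use the trigger with
\[
(y,z)=(\xi_{N-1},\xi_N),\qquad \ell=\lambda_N,\qquad h=\tfrac12w\ell V_N,\qquad f=f_N.
\]
Note that $hp_N\le\ell^{1+a}/12$. Let $G_N$ consist of $\lambda_{N-1}/(2h)$ copies of the trigger. This number is a positive integer, and $G_N$ has duration $T_N$.

For $1\le n<N$, let $S_n$ be the move with owner $0$, displacement $h_n\psi_n\nu_{n-1}$, and duration $T_{n+1}=h_n/V_n$. Define
\begin{equation}\label{eq:rec}
G_n=\big(S_n\,G_{n+1}\,S_n^-\,G_{n+1}^-\big)^{K_n}.
\end{equation}
By induction, $G_n$ has duration $4K_nT_{n+1}=T_n$. Execute $G_1$ on $[0,T_1]$, set all fields to zero afterwards, and take
\[
\uin(x)=\cos(2\pi x_1/\lambda_0).
\]

The fields are smooth and divergence-free. By \eqref{eq:interp}, $\|\psi_n\|_{C^a}\le3p_n\lambda_n^{-a}$. The shears at level $n<N$ therefore have $C^a$ norm at most $6V_np_n\lambda_n^{-a}\le1$. The shears in the trigger have norm at most $6hp_N\ell^{-1-a}\le1$, and the translations have speed at most $1$. So we have defined an experiment.

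\begin{prop}[Amplification]\label{prop:amp}
Let $\mu=1$ if $d\ge3$ and $\mu=1-a$ if $d=2$. There is a constant $C$, independent of $N$ and $s$, such that the following hold with $R_n=(n+2)^{C(n+1)}$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha$ is silent, then $u_\alpha(t)=\uin$ for $t\ge1/4$, and
\[
|u_\alpha|_s\le\sum_{n=0}^NR_n\lambda_n^{1-a-s}.
\]
\item If $\alpha$ and $\beta$ are silent, then $\|u_\alpha-u_\beta\|\le R_N\lambda_N^\mu$. On any segment of silent vectors parallel to the $j$th axis, $\|\partial_{\alpha_j}u_\alpha\|\le R_N\lambda_N^\mu$.
\item If $\beta$ is active, then $\langle u_\beta(t),\uin\rangle\le-1/4$ for $t\ge1/4$. If also $\alpha$ is silent, then $\|u_\alpha-u_\beta\|\ge1$.
\end{enumerate}
\end{prop}

\begin{proof}
We enlarge the constant in $R_n$ finitely many times.

\emph{Step 1: the silent flow.}
Let $\alpha$ be silent. The net map of $G_N$ is the identity. By \eqref{eq:rec}, so is that of every $G_n$. In particular, $u_\alpha(t)=\uin$ for $t\ge T_1$.

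Write $S_n^\sigma(x)=x+\sigma h_n\psi_n(x)\nu_{n-1}$. We claim that every intermediate map of $G_n$, and hence of $G_n^-$, has the form
\begin{equation}\label{eq:normal}
B\circ S_{N-1}^{\sigma_{N-1}}\circ\dots\circ S_n^{\sigma_n}.
\end{equation}
Here $B$ is an intermediate map of the trigger, possibly the identity. The numbers $\sigma_i\in[0,1]$ and the time within the trigger do not depend on $\alpha$.

The claim is clear for $n=N$. For $n<N$, each completed cycle in \eqref{eq:rec} is the identity. In the first and third quarters of a cycle, the map is $S_n^\sigma$ for some $\sigma\in[0,1]$. In the second quarter, it is $S_n^1$ followed by an intermediate map of $G_{n+1}$. In the fourth, it is an intermediate map of $G_{n+1}^-$. The claim follows by downward induction.

At a fixed time, put
\[
U_0=\uin,\qquad U_n=U_{n-1}\circ S_n^{-\sigma_n}\quad(1\le n<N),\qquad U_N=U_{N-1}\circ B^{-1}.
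\]
Then $u_\alpha(t)=U_N$. The function $U_{N-1}$ is the same for all silent $\alpha$, and it depends only on $x_1,x_2$.

\emph{Step 2: silent estimates.}
We have $\Lip S_n^{-\sigma}\le1+p_nh_n/\lambda_n\le2p_nV_n/V_{n+1}$. The product of the ratios $V_n/V_{n+1}$ telescopes, so for $n<N$,
\begin{equation}\label{eq:lip}
\Lip U_n\le\frac{2\pi V_1}{\lambda_0V_{n+1}}\prod_{i=1}^n2p_i\le R_n\lambda_n^{-a}.
\end{equation}
The last step uses $1/V_{n+1}\le12wp_{n+1}\lambda_{n+1}^{-a}$ and $\lambda_n/\lambda_{n+1}=2\cdot4^{n+k}$. By \eqref{eq:B}, $\Lip B^{-1}\le1+whp_N/\ell\le1+w$. Hence $\Lip U_N\le R_N\lambda_N^{-a}$ as well.

For $1\le n<N$, \eqref{eq:ratios} and \eqref{eq:lip} give
\[
\|U_n-U_{n-1}\|_\infty\le h_n\Lip U_{n-1}\le R_n\lambda_n^{1-a}.
\]
The map $B^{-1}$ changes $y$ by at most $C\ell^{1+a}$ and $z$ by at most $C\ell$. If $d\ge3$, then $U_{N-1}$ does not depend on $z$. Therefore
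\begin{equation}\label{eq:last}
\|U_N-U_{N-1}\|_\infty\le R_N\lambda_N^\mu\le R_N\lambda_N^{1-a}.
\end{equation}
Apply \eqref{eq:interp} to each $U_n-U_{n-1}$ with $\lambda=\lambda_n$, and sum. This proves (i).

The first part of (ii) follows from \eqref{eq:last}, because $U_{N-1}$ does not depend on $\alpha$. By \eqref{eq:B}, the $y$ and $z$ components of $\partial_{\alpha_j}B^{-1}$ are bounded by $Chp_N\le C\ell^{1+a}$ and $C\ell$, respectively. The chain rule and \eqref{eq:lip} give the second part.

\emph{Step 3: the active flow.}
Let $\beta$ be active, and identify words with their net maps. Put
\[
E_n=\{x:\ |\psi_i(x)|=1\text{ for }n\le i\le N\}.
\]
A translation by an integer multiple of $\lambda_n$ along any axis preserves the labels $\psi_n,\dots,\psi_N$. We claim that
\begin{equation}\label{eq:active}
G_n(x)=x+\tfrac12\lambda_{n-1}\psi_n(x)\,\nu_{n-1}\qquad(x\in E_n).
\end{equation}
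Since $\lambda_{n-1}/2$ is a multiple of $\lambda_n$, \eqref{eq:active} implies that $G_n$ maps $E_n$ onto itself. It also implies that $G_n^-$ is given on $E_n$ by the same formula with the opposite sign.

For $n=N$, each copy of the trigger adds $h\psi_N(x)\nu_{N-1}$ and leaves $\psi_N$ unchanged, so \eqref{eq:active} holds. Assume it for $n+1$, and let $x\in E_n$. The four parts of a cycle act as follows.
\begin{enumerate}[label=(\alph*)]
\item $S_n$ adds $h_n\psi_n(x)\nu_{n-1}$. Since $h_n$ is a multiple of $\lambda_n$, the labels $\psi_n,\dots,\psi_N$ are unchanged.
\item $G_{n+1}$ adds $\frac12\lambda_n\psi_{n+1}(x)\nu_n$. This reverses the sign of $\psi_n$ and preserves the finer labels.
\item $S_n^-$ meets the reversed label, so it adds $h_n\psi_n(x)\nu_{n-1}$ a second time. The finer labels are preserved.
\item $G_{n+1}^-$ subtracts $\frac12\lambda_n\psi_{n+1}(x)\nu_n$, which restores $\psi_n$.
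\end{enumerate}
One cycle thus adds $2h_n\psi_n(x)\nu_{n-1}$ and preserves $\psi_n,\dots,\psi_N$. Since $2K_nh_n=\lambda_{n-1}/2$, \eqref{eq:active} follows.

Hence $G_1$ shifts $x_1$ by $\pm\lambda_0/2$ on $E_1$. It follows that $u_\beta(t)=-\uin$ on $E_1$ for $t\ge T_1$. The complement of $E_1$ has measure at most $\sum_{n\ge1}8/p_n\le8/k\le1/8$. Both functions are bounded by $1$ and have squared $L^2$ norm $1/2$. Therefore
\[
\langle u_\beta(t),\uin\rangle\le-\tfrac12+2\cdot\tfrac18=-\tfrac14,
\qquad
\|u_\beta(t)-\uin\|_2^2\ge\tfrac32.
\]
Integrating over $[1/4,1]$ proves (iii).
\end{proof}

\subsection{Normalization}

Define
\[
\Lambda(\eps)=\exp\Big(C\sqrt{\log(1/\eps)}\,\log\log(1/\eps)\Big)=\eps^{-o(1)},
\]
and
\[
\low(\eps)=
\begin{cases}
c,& r<1,\\
\eps^{(r-1)/r}/\Lambda(\eps),& r\ge1,\ d\ge3,\\
\eps^{(r-1)/s}/\Lambda(\eps),& r\ge1,\ d=2.
\end{cases}
\]
In every case, $\low(\eps)/\eps\to\infty$ as $\eps\to0$.

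\begin{cor}[Separation at a prescribed tolerance]\label{cor:sep}
For every trigger and every small $\eps$, one can choose $N$ and multiply $\uin$ by a positive constant so that the following hold. Every silent vector is regular. Both quantities in Proposition~\ref{prop:amp}(ii) are at most $\eps$. If $\alpha$ is silent and $\beta$ is active, then $\|u_\alpha-u_\beta\|\ge\low(\eps)$.
\end{cor}

\begin{proof}
If $r<1$, then $\sum_nR_n\lambda_n^{1-r}<\infty$ and $R_N\lambda_N^\mu\to0$. Divide $\uin$ by this sum and take $N$ large.

If $r\ge1$, multiply $\uin$ by
\[
\gamma=\frac{\lambda_N^{r-1}}{(N+1)R_N}.
\]
Silent vectors become regular, and silent and active trajectories are at least $\gamma$ apart. The quantities in (ii) become at most $\lambda_N^{\varrho}$, where $\varrho=r-1+\mu$. This exponent equals $r$ if $d\ge3$ and $s$ if $d=2$.

Take the least $N$ with $\lambda_N^{\varrho}\le\eps$. For small $\eps$, we have $2\le N\le C\sqrt{\log(1/\eps)}$ and
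\[
\lambda_N\ge4^{-N-k}\lambda_{N-1}\ge4^{-N-k}\eps^{1/\varrho}.
\]
Hence $\gamma\ge\eps^{(r-1)/\varrho}e^{-CN\log N}\ge\low(\eps)$.
\end{proof}

\section{Aliasing, Pruning, and the Sharp Threshold}

Each of the next results corresponds to a choice of trigger. We continue to assume $a<1$.

\subsection{Relevance decided by a null operator}

\begin{thm}[An identified term with unidentified relevance]\label{thm:alias}
Let $d\ge3$ and $m=2$. For every small $\eps$, there is an experiment in which $\alpha=(1,0)$ and $\alpha'=(1,1)$ are regular and have the following properties.
\begin{enumerate}[label=(\roman*)]
\item They have the same trajectory $u$, and $\cT_2[u]\equiv0$. Their trajectories also agree for every other datum depending only on $x_1,x_2$.
\item The first coefficient is identified: $u_\beta=u$ implies $\beta_1=1$.
\item $\delta_1(\alpha)\le\eps$ and $\delta_1(\alpha')\ge\low(\eps)$.
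\end{enumerate}
\end{thm}

\begin{proof}
Apply Corollary~\ref{cor:sep} to the trigger
\begin{equation}\label{eq:trigA}
\Sh_0(\tfrac12)\ \ \Sh_1(-\tfrac12)\ \ \Tr_2(+)\ \ \Sh_0(-\tfrac12)\ \ \Sh_1(\tfrac12)\ \ \Tr_2(-).
\end{equation}
Its net profile is
\[
g_\beta(\zeta)=\frac{1-\beta_1}{2}\Big(f(\zeta)-f\big(\zeta+\tfrac{\beta_2}{2}\big)\Big).
\]
So $(1,0)$, $(1,1)$, and $(0,0)$ are silent, while $(0,1)$ is active. This proves regularity and (iii).

Under $\alpha'$, the shears of the trigger cancel in consecutive pairs. Whenever $b_2\ne0$, the map $B$ in \eqref{eq:normal} is therefore a translation in $x_3$. For any datum depending only on $x_1,x_2$, the solution is independent of $x_3$ at those times. Thus $\cT_2[u_{\alpha'}]\equiv0$, and $u_{\alpha'}$ also solves the equation for $\alpha$. This proves (i).

If $u_\beta=u$, subtracting the equations gives $(\beta_1-1)\cT_1[u]\equiv0$. But $\cT_1[u]\not\equiv0$, since $\delta_1(\alpha')>0$. This proves (ii).
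\end{proof}

Dropping $\cT_2$ from the library changes no residual on any of these trajectories. It nevertheless changes the verdict on $\cT_1$ from relevant to irrelevant. The constraint-aware library reduction of~\cite{Kat} therefore does not preserve the scores of the remaining terms.

The example constrains every decision rule. By a \emph{test} we mean any rule that receives the experiment, an index $j$, the true value $\alpha_j$, and the exact trajectory $u_\alpha$ of an unknown regular $\alpha$. Call it $(\eps,\eps')$-valid if it answers ``irrelevant'' whenever $\delta_j(\alpha)\le\eps$, and never does so when $\delta_j(\alpha)>\eps'$.

\begin{cor}[Narrowest abstention band]\label{cor:band}
An $(\eps,\eps')$-valid test exists if and only if $\eps'\ge\mathsf A(\eps)$.
\end{cor}

\begin{proof}
A pair $\alpha,\alpha'$ in the definition of $\mathsf A$ gives the test identical inputs, so the condition is necessary. For sufficiency, answer ``irrelevant'' exactly when some vector compatible with the input has score at most $\eps$.
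\end{proof}

\subsection{Arbitrary patterns of joint deletion}

\begin{thm}[Universality of deletion patterns]\label{thm:pattern}
Let $d\ge2$, and let $\cH$ be any nonempty family of nonempty subsets of $[m]$. For every small $\eps$, there is an experiment in which $\mathbf 1=(1,\dots,1)$ is regular and the following hold with $u=u_{\mathbf 1}$.
\begin{enumerate}[label=(\roman*)]
\item $\delta_J(\mathbf 1)\ge\low(\eps)$ for $J\in\cH$, and $\delta_J(\mathbf 1)\le\eps$ for all other $J$.
\item Suppose $\{j\}\notin\cH$, and let $u_j(\rho)$ be the trajectory with the $j$th coefficient lowered to $1-\rho$. Then $\|u_j(\rho)-u\|\le\eps$ and $\|u_j'(\rho)\|\le\eps$ for all $\rho\in[0,1]$.
\item The functions $\cT_1[u],\dots,\cT_m[u]$ are nonzero and have disjoint supports.
\end{enumerate}
\end{thm}

\begin{proof}
For $\alpha\in\{0,1\}^m$, let $F(\alpha)=1$ if $\{j:\alpha_j=0\}\in\cH$, and $F(\alpha)=0$ otherwise. Write $\alpha(I)=\sum_{j\in I}\alpha_j$. The Walsh expansion of $F$ is
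\[
F(\alpha)=\sum_{I\subseteq[m]}c_I(-1)^{\alpha(I)},\qquad |c_I|\le1.
\]
Let the block $(I,c)$ consist of $\Tr_j(+)$ for each $j\in I$, then $\Sh_0(c)$, then $\Tr_j(-)$ for each $j\in I$. Form a trigger from all blocks $(I,c_I)$, followed by the two cancelling blocks $([m],1)$ and $([m],-1)$. Its length depends only on $m$, and for $\alpha\in[0,1]^m$,
\[
g_\alpha(\zeta)=\sum_Ic_I\,f\big(\zeta+\tfrac12\alpha(I)\big).
\]
At a vertex of the cube this equals $F(\alpha)f(\zeta)$. Thus $\mathbf 1\setminus J$ is active for $J\in\cH$ and silent otherwise. Corollary~\ref{cor:sep} gives regularity and (i).

On the edge from $\mathbf 1$ to $\mathbf 1\setminus\{j\}$, we have $g_\alpha(\zeta)=Xf(\zeta)+Yf(\zeta+\alpha_j/2)$ with constants $X,Y$. If $\{j\}\notin\cH$, then both endpoints are silent, so $X-Y=X+Y=0$. The whole edge is therefore silent, which gives (ii).

The supports in (iii) are disjoint because only one field acts at a time. Suppose that $\cT_j[u]\equiv0$, and consider any execution of the trigger or its reverse. In the block $([m],1)$, we have $\partial_zu=0$ during both translations owned by $j$. Translations preserve this property, so it holds immediately before and after the shear of that block. Since $f_N$ is not constant, this forces $\partial_yu=0$ as well. A function independent of $y$ and $z$ is fixed by every move of the trigger, so all $\cT_i[u]$ vanish throughout this execution. As the execution was arbitrary, they vanish identically. Then $u_\alpha=u$ for every $\alpha$, which contradicts (i).
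\end{proof}

\begin{rem}[The screening-to-pruning hypotheses hold]
Take $m\ge2$ and $\cH=\{[m]\}$. By (iii), every sample on which no column vanishes gives an orthonormal design after normalization. The regression is noiseless, so the Lasso with small penalty and threshold selects all $m$ terms. At tolerance $2\eps$, the procedure of~\cite{Kat} correctly certifies each term as irrelevant, with margin at least $\eps$. The linearized scores $\|u_j'(0)\|$ agree with this verdict, as do all deletions of up to $m-1$ terms. Yet the pruned equation has error at least $\low(\eps)$.
\end{rem}

\subsection{The sharp rates}

\begin{thm}[Limits of counterfactual relevance]\label{thm:main}
Let $m\ge2$, $d\ge3$, $0<a<1$, and $0<s\le1$. Let $\mathsf W$ be either $\mathsf A$ or $\mathsf P$. For all small $\eps$,
\begin{align*}
\eps^{1-\frac1{a+s}}/\Lambda(\eps)&\le\mathsf W(\eps)\le C\eps^{1-\frac1{a+s}} &&\text{if }a+s>1,\\
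1/\Lambda(\eps)&\le\mathsf W(\eps)\le C\big(\log(1/\eps)\big)^{-1/2} &&\text{if }a+s=1,\\
c&\le\mathsf W(\eps)\le2 &&\text{if }a+s<1.
\end{align*}
For $d=2$ and $\mathsf W=\mathsf P$, the same bounds hold with the exponent in the first lower bound replaced by $(a+s-1)/s$. In all these cases, $\mathsf W(\eps)\to0$ if and only if $a+s\ge1$.
\end{thm}

\begin{proof}
The upper bounds are Corollary~\ref{cor:upper} and the trivial bound $2$. The lower bounds for $\mathsf A$ follow from Theorem~\ref{thm:alias}, with $b_j=0$ for $j>2$. Those for $\mathsf P$ follow from Theorem~\ref{thm:pattern} with $\cH=\{[m]\}$.
\end{proof}

Appendix~\ref{app:one} covers $a=1$. It also removes the factor $\Lambda$ when $a=1$ or $s=1$, in every dimension $d\ge2$.

\subsection{Weak--strong uniqueness}

The same threshold governs a uniqueness question for
\begin{equation}\label{eq:transport}
\partial_tu+b\cdot\nabla u=0,\qquad \dv b=0,\qquad u(0)=\uin.
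\end{equation}
A bounded weak solution is \emph{dissipative} if $\|u(t)\|_2\le\|\uin\|_2$ for almost every $t$.

\begin{thm}[Sharp weak--strong threshold]\label{thm:ws}
Let $d\ge2$ and $0<a<1$.
\begin{enumerate}[label=(\roman*)]
\item If $b\in L^\infty_tC^a_x$ and \eqref{eq:transport} has a solution $u\in L^\infty_tC^{1-a}_x$, then every dissipative solution equals $u$.
\item There are a continuous field $b\in L^\infty_tC^a_x$ and a smooth datum for which \eqref{eq:transport} has two distinct dissipative solutions, one of which lies in $L^\infty_tC^s_x$ for every $s<1-a$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The function $\overline{\cM}_nu$ is Lipschitz in space and time, and $(\partial_t+b\cdot\nabla)\overline{\cM}_nu=\overline{\cC}_nu$, with $v=b(t)$. Use it as a test function for any bounded weak solution $u^*$. For almost every $t$,
\[
\langle u^*(t),\overline{\cM}_nu(t)\rangle
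=\langle\uin,\overline{\cM}_n\uin\rangle+\int_0^t\langle u^*,\overline{\cC}_nu\rangle\,dt'.
\]
By Lemma~\ref{lem:comm}, the integral tends to zero as $n\to\infty$. Hence $\langle u^*(t),u(t)\rangle=\|\uin\|_2^2$. This applies in particular to $u^*=u$. For dissipative $u^*$, we conclude that
\[
\|u^*(t)-u(t)\|_2^2=\|u^*(t)\|_2^2-\|\uin\|_2^2\le0.
\]

(ii) Take $m=1$ and the trigger consisting of $\Sh_1(1)$ alone. Then $\alpha=0$ is silent and $\alpha=1$ is active. Let $b_0^N,b_1^N$ be the fields at depth $N$. The durations $T_n$ do not depend on $N$. Hence the shears at each level $n<N$ keep their form and their time slots when $N$ increases, and
\[
\|b_0^{N+1}-b_0^N\|_\infty\le2V_N,\qquad \|b_1^N\|_\infty\le V_N.
\]
Since $\sum_NV_N<\infty$, both $b_0^N$ and $b_0^N+b_1^N$ converge uniformly to the same continuous, divergence-free field $b$, with $|b|_a\le1$.

The silent and active trajectories are bounded by $1$. Along a subsequence, they converge weakly-$*$ in $L^\infty$ to limits $u$ and $u^*$. Uniform convergence of the fields shows that both limits solve \eqref{eq:transport}. Both are dissipative by weak lower semicontinuity. For $s<1-a$, the bound in Proposition~\ref{prop:amp}(i) is uniform in $N$, so $u\in L^\infty_tC^s_x$. For almost every $t\ge1/4$, we have $u(t)=\uin$ and $\langle u^*(t),\uin\rangle\le-1/4$. Thus $u\ne u^*$.
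\end{proof}

\subsection{Discussion}

Nothing here contradicts the theorems of~\cite{Kat}, which are explicitly conditional on the fitted model and on the intervention. Theorem~\ref{thm:main} measures the cost of relaxing those two conditions. With exact solves, the abstention band of~\cite{Kat} has zero width. By Corollary~\ref{cor:band}, a verdict about the model that generated the data needs a band from $\eps$ to $\mathsf A(\eps)$, even if the trajectory and the tested coefficient are known exactly.

For pruning there are two simple safeguards. One more solve, with all rejected terms deleted together, measures $\delta_J$ directly. Alternatively, \eqref{eq:energy} applied to $u_\alpha-u_{\alpha\setminus J}$ gives
\[
\delta_J(\alpha)\le\sum_{j\in J}\alpha_j\|\cT_j[u_\alpha]\|.
\]
In this class, then, small residual contributions justify joint pruning at every regularity. Small deletion scores justify it uniformly only when $a+s\ge1$.

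\subsubsection{Limitations}

The lower bounds are worst-case statements. Their fields oscillate rapidly in time and depend on $\eps$, and they say nothing about typical geophysical data.

Diffusion belongs to the fixed part of our equation, and the examples have $\kappa=0$. For fixed $\kappa>0$, testing the equation for $\tilde u-u_\beta$ from \eqref{eq:tilde} against $\tilde u-u_\beta$ gives the linear bound $C(1+\kappa^{-1/2})\eps$. Our rates describe guarantees that are uniform as the diffusivity tends to zero.

Three questions remain open. We do not know whether the factor $\Lambda$ can be removed when $a,s<1$ and $a+s>1$. On the line $a+s=1$, the exact decay is not determined. In dimension two with $a,s<1$, we determine the threshold for $\mathsf P$ but not its exponent, and we have no matching lower bound for $\mathsf A$.

\section{Conclusion}

For advective libraries, the value of a small deletion score is governed by the sum of the H\"older exponents of the velocity and the trajectory. When $a+s>1$, a score $\eps$ controls both the score in an aliased model and the error of joint pruning by $C\eps^{1-1/(a+s)}$. This exponent is optimal in dimension at least three. When $a+s<1$, no positive tolerance gives a small uniform bound on either quantity. The same construction shows that $a+s=1$ is the threshold at which a H\"older solution of the transport equation excludes all other dissipative solutions.

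\appendix

\section{Worked Example: A Trigger Without Amplification}\label{app:one}

Repeating the trigger \eqref{eq:trigA} at a single scale already gives a lower bound in two dimensions. Its exponent matches the upper bound exactly when $a=1$ or $s=1$.

\begin{prop}[One-scale bound]
Let $d\ge2$, $m\ge2$, and $0<a,s\le1$. For small $\eps$,
\[
\mathsf A(\eps),\ \mathsf P(\eps)\ge c\,\eps^{as/(1+as)}.
\]
If $a=1$ or $s=1$, then both moduli lie between constant multiples of $\eps^{1-1/(a+s)}$.
\end{prop}

\begin{proof}
Let $\kappa=0$ and let $1/\ell$ be a large integer. Use \eqref{eq:trigA} with
\[
(y,z)=(x_1,x_2),\qquad f(\zeta)=\sin2\pi\zeta,\qquad h=\ell^{1+a}/40.
\]
By \eqref{eq:interp}, the shears have $C^a$ norm at most $12\pi/40<1$. Execute $K=\lfloor1/(2w\ell)\rfloor$ copies of the trigger, and then set the fields to zero. Since $Kh\asymp\ell^a$, there is an integer $q\asymp\ell^{-a}$ with $1/8\le qKh\le1/4$. Put
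\[
\uin=\gamma\cos(2\pi qx_1),\qquad \gamma=c_0q^{-s}\asymp\ell^{as}.
\]

For silent $\alpha$, we have $u_\alpha(t)=\uin\circ B^{-1}$. By \eqref{eq:B} and \eqref{eq:interp}, $\alpha$ is regular if the constant $c_0$ is small enough. Moreover,
\[
\|u_\alpha(t)-\uin\|_\infty\le C\gamma qh\le C\ell^{1+as},
\]
and $u_\alpha(t)=\uin$ for $t\ge1/2$. For the active vector $\beta=(0,1)$ and $t\ge1/2$,
\[
\|u_\beta(t)-\uin\|_2^2=2\gamma^2\int_0^1\sin^2\big(\pi qKh\sin2\pi\zeta\big)\,d\zeta\ge c\,\ell^{2as}.
\]
The datum does not depend on $z$, so $u_{(1,0)}=u_{(1,1)}$ as in Theorem~\ref{thm:alias}. Taking $\ell$ comparable to a small multiple of $\eps^{1/(1+as)}$ gives the bound for $\mathsf A$.

The displayed estimates hold for the silent and active vectors of any trigger. Using the trigger of Theorem~\ref{thm:pattern} with $\cH=\{[m]\}$ gives the bound for $\mathsf P$. Finally, $1+as=a+s$ when $a=1$ or $s=1$, and Corollary~\ref{cor:upper} then supplies the matching upper bound.
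\end{proof}

\end{document}
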